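# Logical Expressiveness of Weight-Tolerant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Graph neural networks (*GNNs*) classify the nodes of a graph by repeatedly updating a vector of numbers at each node. Barceló et al. [2] related their power to two logics. *Aggregate-combine GNNs* (*AC-GNNs*), which only pass messages along edges, capture every formula of the description logic $\mathcal{ALCQ}$, also known as graded modal logic. Networks that also have a global *readout* (*ACR-GNNs*) capture all of $\mathrm{FOC}_2$, two-variable logic with counting. Both results use *simple* networks, which aggregate by summation and combine by an affine map and a non-linearity. The converse fails in both cases. Simple AC-GNNs can test whether a node has more red than blue neighbors, as well as other linear inequalities [4, 13], and ACR-GNNs exceed $\mathrm{FOC}_2$ even on first-order classifiers [8, 9].

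The majority test gives red and blue neighbors weights that cancel exactly, and an arbitrarily small error in one of them changes the classifier. The construction for $\mathrm{FOC}_2$ in [2] contains a similar cancellation: it counts non-neighbors by subtracting the sum over the neighbors from the readout. Since weights come from training, we ask: *which classifiers can be captured without exact weights?* We study simple networks with a threshold output and either ReLU or the hard sigmoid of [2]. Such a network is *tolerant* if small relative changes to its parameters leave its classifier unchanged.

Our main result is that tolerant AC-GNNs capture *exactly* $\mathcal{ALCQ}$. Every other classifier is captured by a set of parameters of measure zero, whatever the depth, width, and pattern of zero and shared weights. For the upper bound it suffices that the network tolerates one kind of error: multiplying all its negative parameters by a common factor.

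With readouts the answer depends on the degrees. On graphs of bounded degree, tolerant ACR-GNNs capture exactly $\mathrm{FOC}_2$. On arbitrary graphs the two are incomparable. The running example of [2] cannot be captured tolerantly, whereas tolerant ReLU networks capture a classifier that is not even definable in monadic second-order logic (MSO).

Earlier characterizations of $\mathcal{ALCQ}$ either assume that the classifier is definable in first-order logic [3] or MSO [10], or limit counting through floating-point arithmetic [10, Theorem 12] or capped aggregation [6]. Networks with non-negative weight matrices are also known to have logical descriptions [14]. Here the classifier is arbitrary, the weights have both signs, and sums are exact and unbounded. Closest in spirit are the theorems that recurrent networks robust to noise recognize only regular languages [5, 12]. There the noise acts on the state, which bounds the number of distinguishable states. An error in a weight is the same at all nodes and gives no such bound, so a different argument is needed.

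## 2 Graph Neural Networks and Perturbations

Graphs are finite, simple and undirected, and every node has one color from a finite set $\mathrm{Col}$. We write $\mathcal N(v)$ for the set of neighbors of $v$. A *classifier* $\kappa$ assigns true or false to each pair $(G,v)$.

A *simple ACR-GNN* with $L$ layers starts from the one-hot encodings $\boldsymbol x_v^{(0)}$ of the colors, padded with zeros if necessary, and computes

$$\boldsymbol x_v^{(i)}=f\Big(\boldsymbol x_v^{(i-1)}\boldsymbol C^{(i)}+\sum_{u\in\mathcal N(v)}\boldsymbol x_u^{(i-1)}\boldsymbol A^{(i)}+\sum_{u\in G}\boldsymbol x_u^{(i-1)}\boldsymbol R^{(i)}+\boldsymbol b^{(i)}\Big).$$

Its *parameters* are the entries of these matrices and biases, and may be arbitrary reals. It accepts $v$ if a fixed coordinate of $\boldsymbol x_v^{(L)}$ exceeds a fixed threshold $\tau$, and it *captures* $\kappa$ if it agrees with $\kappa$ on all inputs. It is an *AC-GNN* if all $\boldsymbol R^{(i)}$ are zero, and *homogeneous* if all its layers are equal.

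Throughout, networks are simple and $f$ is either $\mathrm{ReLU}(x)=\max(0,x)$ or the hard sigmoid $\sigma(x)=\max(0,\min(1,x))$. A statement holds for each choice unless it names one.

A *template* fixes $L$, the dimensions, $f$ and the output rule, and fills each parameter position with $0$ or with one of the variables $\theta_1,\dots,\theta_p$. Variables may repeat, as they do in homogeneous networks. We compare three notions of independence from exact weights.

**Definition 2.1.**

1. An *$\eta$-perturbation* multiplies each parameter of each layer by its own factor from $[1-\eta,1+\eta]$. A network is *tolerant* if, for some $\eta>0$, all its $\eta$-perturbations capture the same classifier.
2. A classifier has *positive volume* in a template if the vectors $\theta\in\mathbb R^p$ that capture it form a set of positive Lebesgue measure.
3. For $t>0$, let $\mathcal A_t$ be the network $\mathcal A$ with every negative parameter multiplied by $t$. A classifier is *persistent* for $\mathcal A$ if the set of $t$ for which $\mathcal A_t$ captures it has positive measure.

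These sets are measurable, being countable intersections of semialgebraic sets. All three notions can be restricted to a class of graphs, and the next observation then still holds.

**Observation 2.2.** *A classifier captured by a tolerant network has positive volume in the template that has the same zeros and a separate variable in every other position. A classifier of positive volume in a template is persistent for some network of that template.*

*Proof.* The first claim is immediate. For the second, some open orthant meets the set of capturing vectors in positive measure. In the coordinates $\log|\theta_i|$ on this orthant, passing from $\mathcal A$ to $\mathcal A_t$ is translation by $(\log t)e$, where $e$ is the indicator vector of the negative variables. If $e=0$ there is nothing to prove. Otherwise, by Fubini's theorem, some line in direction $e$ meets the set in positive one-dimensional measure. □

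Our constructions achieve tolerance, the strongest notion. Our characterizations assume only persistence, the weakest.

## 3 Tolerant GNNs and Logics

Formulas of $\mathcal{ALCQ}$ are built from colors by Boolean connectives and the operators $\exists^{\ge N}E.\varphi$ for $N\geq 1$, which say that at least $N$ neighbors satisfy $\varphi$. The *depth* of a formula is the nesting depth of these operators. The logic $\mathcal{ALCQ}^g$ can also say that at least $N$ nodes of the whole graph satisfy $\varphi$.

Unary $\mathrm{FOC}_2$ formulas have a similar modal form [2, Theorem C.4 and Observation C.5]. In it, an operator may count over any union of three sets: the current node, its neighbors, and the remaining nodes. The construction of [2] can be made tolerant when counting is only local or global.

**Proposition 3.1.** *Every $\mathcal{ALCQ}$ formula is captured by a tolerant homogeneous AC-GNN, and every $\mathcal{ALCQ}^g$ formula by a tolerant homogeneous ACR-GNN.*

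For upper bounds we run networks on compressed descriptions of graphs. A *diagram* $D$ consists of a finite colored set $S$ and non-negative integer *entries* $m_{uw}$ and $h_w$, for $u,w\in S$. A network runs on $D$ by using $\sum_w m_{uw}\boldsymbol x_w$ as the neighborhood sum at $u$ and $\sum_w h_w\boldsymbol x_w$ as the readout. Suppose that a graph is partitioned into monochromatic classes of sizes $h_w$, and that each node of class $u$ has $m_{uw}$ neighbors in class $w$. Then each node has the features that its class has in the diagram.

A diagram $D'$ on the same colored set is *$k$-close* to $D$ if each entry $p$ of $D$ and the corresponding entry $p'$ of $D'$ satisfy either $p'=p$, or $p\ge k$ and $|p'-p|\le p/k$.

**Lemma 3.2.** *Let $\mathcal A$ be an ACR-GNN and let $I\subseteq(0,\infty)$ have positive measure. There is a polynomial $M$ with positive integer coefficients such that, whenever $D$ has $s$ elements and $D'$ is $M(s)$-close to $D$, there is $t\in I$ for which $\mathcal A_t$ classifies every element alike in $D$ and $D'$.*

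The reason is that every pre-activation is piecewise a polynomial in $t$, and all contributions to its coefficient of $t^j$ have the sign $(-1)^j$. Nothing cancels within a coefficient, so small relative changes in the entries matter only when $t$ is near a root.

As a first application, consider the running example of [2],

$$\gamma(v):=R(v)\wedge\exists x\big(\neg E(v,x)\wedge\exists^{\ge2}v\,[E(x,v)\wedge B(v)]\big),$$

where $R$ and $B$ stand for red and blue.

**Proposition 3.3.** *The $\mathrm{FOC}_2$ formula $\gamma$ is not persistent for any ACR-GNN. In particular, in every template the parameter vectors that capture it form a null set.*

Exact weights are therefore unavoidable in capturing $\mathrm{FOC}_2$ by these networks. It remains to ask whether tolerant networks can go beyond Proposition 3.1, first without readouts and then with them.

## 4 ALCQ Description Logic and Tolerant AC-GNN Classifiers

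Without readouts, all three notions of Definition 2.1 describe the same logic.

**Theorem 4.1.** *For simple networks with ReLU or the hard sigmoid, the following are equivalent for every classifier $\kappa$.*

1. *$\kappa$ is definable in $\mathcal{ALCQ}$.*
2. *$\kappa$ is captured by a tolerant homogeneous AC-GNN.*
3. *$\kappa$ has positive volume in some AC-GNN template.*
4. *$\kappa$ is persistent for some AC-GNN.*

*If the network in (4) has $L$ layers, then the formula in (1) can be chosen of depth at most $L$.*

We must show that, in a tree, a node with many isomorphic child subtrees can receive another copy without any effect on $\kappa$. Lemma 3.2 gives this only if "many" is polynomial in the size $s$ of a diagram for the tree. The rest of the tree may be far larger, with nodes that are sensitive at values of $t$ throughout $I$.

We therefore also fix one value of $t$. For this value, an exchange argument due to Eisenbrand and Shmonin [7] leaves each node with only logarithmically many kinds of children, without changing any feature. In a smallest counterexample, the multiplicities are thus polynomial in $s$, while $s$ is polylogarithmic in the multiplicities. This bounds both.

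The sign of the non-linearity matters. If we allowed $f(x)=\max(-1,\min(1,x))$, a first layer with weights $2$ and $-2$ would output exactly $1$ on red nodes and $-1$ on blue nodes, even after perturbation. Summing this single feature over the neighbors would give a tolerant majority test.

## 5 Tolerant ACR-GNN Classifiers

On graphs of bounded degree, such as the paths in the experiments of [2], tolerance characterizes $\mathrm{FOC}_2$. Funk and Kojelis [8] obtained a characterization on these graphs by assuming that the classifier is first-order.

**Theorem 5.1.** *Fix $\Delta$ and restrict all notions to graphs of maximum degree at most $\Delta$. A classifier is definable in $\mathrm{FOC}_2$ if and only if it is captured by a tolerant homogeneous ACR-GNN, if and only if it is persistent for some ACR-GNN.*

Without the degree bound, Proposition 3.3 refutes one inclusion. The other fails too.

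**Theorem 5.2.** *On graphs of unbounded degree:*

*(a) With two colors, a tolerant homogeneous ACR-GNN with the hard sigmoid captures a first-order classifier that is not definable in $\mathrm{FOC}_2$.*

*(b) With fourteen colors, a tolerant homogeneous ACR-GNN with ReLU captures a classifier that is not definable in MSO.*

Both networks identify nodes by their approximate degrees. They then check, over the whole graph, a condition that forces the ratios of these degrees to take exact values. Inputs on which the approximate test is unreliable are thus rejected in any case.

Perturbations keep zero weights at zero. Our last result explains why, using the formula from the experiments of [2]. It is similar in spirit to the zero-one laws of [1].

**Proposition 5.3.** *In a template with no position fixed to zero, the parameter vectors that capture $R(v)\wedge\exists x\,B(x)$ form a null set.*

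By Proposition 3.1, this formula has positive volume in a suitable sparse template. Thus it needs some weights to vanish exactly but tolerates errors in all the others, while $\gamma$ has positive volume in no template.

We have not characterized tolerant ACR-GNNs on arbitrary graphs. In particular, we leave open whether their classifiers are always first-order when $f$ is the hard sigmoid.

## References

[1] S. Adam-Day, T. M. Iliant, and İ. İ. Ceylan. Zero-one laws of graph neural networks. In *NeurIPS*, 2023.

[2] P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. Reutter, and J.-P. Silva. Logical expressiveness of graph neural networks. Preliminary version of [3].

[3] P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. Reutter, and J.-P. Silva. The logical expressiveness of graph neural networks. In *ICLR*, 2020.

[4] M. Benedikt, C.-H. Lu, B. Motik, and T. Tan. Decidability of graph neural networks via logical characterizations. In *ICALP*, 2024.

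[5] M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 8(6), 1996.

[6] B. Cuenca Grau, E. Feng, and P. A. Wałęga. The correspondence between bounded graph neural networks and fragments of first-order logic. In *AAAI*, 2026.

[7] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5), 2006.

[8] M. Funk and D. Kojelis. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.

[9] S. P. Hauke and P. A. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic C². arXiv preprint, 2025.

[10] A. Kuusisto and C. Lutz. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011, 2026.

[11] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[12] W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10(5), 1998.

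[13] P. Nunn, M. Sälzer, F. Schwarzentruber, and N. Troquard. A logic for reasoning about aggregate-combine graph neural networks. In *IJCAI*, 2024.

[14] D. Tena Cucala, B. Cuenca Grau, B. Motik, and E. V. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. In *KR*, 2023.

## A Proof of Proposition 3.1

We describe a homogeneous network by listing its coordinates, or *neurons*. The list starts with the color neurons, each of which copies itself with weight $1$. Every other neuron depends only on earlier ones. The number $L$ of layers is the length of the list.

Consider an $\eta$-perturbation and put $\delta=(1+\eta)^L-1$. A neuron *represents* $\varphi$ at a layer if its value is $0$ where $\varphi$ fails and lies in $[1-\delta,1+\delta]$ where $\varphi$ holds. The color neurons represent the colors at every layer. For small $\eta$, if $x$ represents $\varphi$, then $f(1-2x)$ represents $\neg\varphi$ one layer later.

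Every other compound formula says that some count $k(v)$ is at least a constant $N\ge1$. For conjunction and disjunction we count the true arguments. For the counting operators we count the neighbors, or all nodes, that satisfy the argument. Let $y$ be the corresponding sum of representing neurons, and add the neurons

$$p=f(3N-1-3y),\qquad q=f(1-2p).$$

After perturbation, the term $3y$ lies between $3k(v)(1-\delta)^2$ and $3k(v)(1+\delta)^2$. If $\eta$ is small in terms of $N$ and $L$, then $k(v)\ge N$ gives $p=0$ and $k(v)\le N-1$ gives $p\ge1$. Hence $q$ represents the compound formula two layers after its arguments are represented.

By induction, each subformula is represented at every layer from the position of its neuron in the list onward. We output the neuron of the whole formula and set $\tau=1/2$. Readouts are used only for global counting. □

We will also use that the neuron of a conjunction is $0$ whenever one argument is $0$ and the other has any value in $[0,1]$.

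## B Proof of Lemma 3.2

We may assume that $I\subseteq(0,T]$ for some $T\ge1$. Let $\lambda>0$ be its measure and $d$ the largest dimension of $\mathcal A$. Choose $\rho>0$ such that every product of at most $L$ non-zero parameters of $\mathcal A$, including the empty product, has absolute value at least $\rho$.

**Patterns.** At every element, layer and coordinate, $f$ acts on the pre-activation as the constant $0$, the constant $1$, or the identity. At a breakpoint we choose the constant. The *pattern* of a run records these choices.

Fix a pattern and replace each application of $f$ by the recorded function. By induction, each pre-activation of layer $i$ becomes a sum of terms, each a product of at most $i$ non-zero parameters of $\mathcal A_t$ and at most $i$ entries. The list of terms does not depend on the values of the entries. Grouping the terms by their number of negative parameters gives

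$$P_D(t)=\sum_{j=0}^{L}(-t)^j a_j(D).$$

Here each $a_j$ is a possibly empty sum of monomials of degree at most $L$ in the entries, with coefficients at least $\rho$.

At most $(5sdL)^L$ patterns occur on $D$ as $t$ varies. Indeed, on an interval where the pattern of the first $i-1$ layers is constant, the at most $sd$ pre-activations of layer $i$ are polynomials $P_D$. Cut the interval at the roots of those $P_D$ and $P_D-1$ that are not identically zero. This gives at most $4sdL+1$ intervals and points, on each of which the pattern of layer $i$ is constant too.

**Choice of $t$.** Consider all polynomials $Q=P_D-\beta$, where $\beta\in\{0,1,\tau\}$ and $P_D$ belongs to a pattern that occurs on $D$. The non-zero ones have at most $r=3sdL^2(5sdL)^L$ complex roots in total. The reals within distance $\lambda/(3r)$ of these roots have measure at most $2\lambda/3$. Fix $t\in I$ outside this set.

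Put $H=1+3r(1+T)/\lambda$. Every root $\zeta$ satisfies

$$1+|\zeta|\le1+T+|t-\zeta|\le H|t-\zeta|.$$

Write $\|Q\|$ for the sum of the absolute values of the coefficients of $Q$. This norm is submultiplicative, so factoring $Q$ gives

$$\|Q\|\le H^L|Q(t)|.\tag{1}$$

**Changing the diagram.** Let $D'$ be $k$-close to $D$, where $k\geq 1$ and $\rho k\ge2\max(1,|\tau|)$. The relative change of each monomial is at most $(1+1/k)^L-1\le2^L/k$. All monomials are non-negative, so

$$|a_j(D')-a_j(D)|\le(2^L/k)\,a_j(D).$$

For $j\ge1$, the number $a_j(D)$ is the absolute value of a coefficient of $Q$. For $j=0$, suppose that $a_0(D')\ne a_0(D)$. Zero entries are unchanged, so some monomial of $a_0$ is non-zero at $D$ and contains an entry of size at least $k$. As entries are integers, $a_0(D)\ge\rho k\ge2|\beta|$, and hence $a_0(D)\le2|a_0(D)-\beta|$. In all cases, (1) gives

$$|P_{D'}(t)-P_D(t)|\le\frac{2^{L+1}T^L}{k}\,\|Q\|\le\frac{2^{L+1}T^LH^L}{k}\,|P_D(t)-\beta|.$$

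Since $H$ is a polynomial in $s$, we can choose $M$ so that $k=M(s)$ meets the conditions above and makes the last fraction smaller than $1$. Then $P_{D'}(t)-\beta$ and $P_D(t)-\beta$ are both positive, both negative, or both zero.

Apply this to the pattern of $\mathcal A_t$ on $D$. By induction on the layers, using $\beta=0$ and $\beta=1$, the run on $D'$ has pre-activations $P_{D'}(t)$ and the same pattern. The case $\beta=\tau$ then shows that the classifications agree. □

## C Proof of Proposition 3.3

Let $G$ be the complete bipartite graph with red sides $X$ and $Y$ of size $n$, with two blue leaves attached to each node of $Y$. Construct $G'$ in the same way from sides of size $n+1$, and delete a perfect matching between the sides. The nodes of $X$ violate $\gamma$ in $G$ and satisfy it in $G'$.

Partition both graphs into $X$, $Y$ and the leaves. The two diagrams have the same entries $m_{uw}$, and their class sizes are $(n,n,2n)$ and $(n+1,n+1,2n+2)$. Thus the second is $n$-close to the first. If $\mathcal A_t$ captured $\gamma$ for all $t$ in a set of positive measure, this would contradict Lemma 3.2 for $n\ge M(3)$. The last claim follows from Observation 2.2. □

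## D Proof of Theorem 4.1

Proposition 3.1 and Observation 2.2 give (1) ⇒ (2) ⇒ (3) ⇒ (4). For (4) ⇒ (1), let $\mathcal A$ have $L$ layers and dimensions at most $d$. Suppose that $\mathcal A_t$ captures $\kappa$ for all $t$ in a set $I$ of positive measure, and take $M$ from Lemma 3.2.

A *schema* $(S,\mu)$ is a rooted colored tree $S$ of height at most $L$, with a positive integer *multiplicity* $\mu(w)$ for every non-root node $w$. Its *expansion* is the tree with one copy of the root in which every copy of a node $u$ has $\mu(w)$ copies of each child $w$ of $u$. Let $\kappa(S,\mu)$ be the classification of the root of the expansion. Write $\mu+e_w$ for the result of increasing $\mu(w)$ by one.

The features in the expansion are those of the diagram on $S$ in which $m_{uw}$ is $\mu(w)$ if $w$ is a child of $u$, is $1$ if $w$ is the parent of $u$, and is $0$ otherwise. There are no readouts, so we set all $h_w$ to $0$. Lemma 3.2 gives

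$$\mu(w)\ge M(|S|)\quad\Longrightarrow\quad\kappa(S,\mu)=\kappa(S,\mu+e_w).\tag{2}$$

We first remove the dependence on $|S|$.

**Lemma D.1.** *There is $K$ such that $\kappa(S,\mu)=\kappa(S,\mu+e_z)$ for every schema $(S,\mu)$ and every non-root node $z$ with $\mu(z)\ge K$.*

*Proof.* Call $(S,\mu,z)$ *critical* if $\kappa(S,\mu)\ne\kappa(S,\mu+e_z)$. Suppose that a critical triple with $\mu(z)=k$ exists. Among these, choose one with the least $s=|S|$ and, subject to that, the least sum of multiplicities. By (2) we have $k<M(s)$, so it suffices to bound $s$ independently of $k$.

*The multiplicities are small.* Suppose that $\mu(w)>M(s)$ for some $w\ne z$. By (2), decreasing $\mu(w)$ by one changes neither $\kappa(S,\mu)$ nor $\kappa(S,\mu+e_z)$. This contradicts minimality. Hence all multiplicities in $\mu$ and $\mu+e_z$ are at most $M(s)$.

*The features take few values.* Fix $t_0\in I$ and run $\mathcal A_{t_0}$ on both schemas. Let $\Pi$ be the finite set of products of at most $L$ parameters of $\mathcal A_{t_0}$, including the empty product. A *$j$-sum* is a sum of at most $j$ elements of $\Pi$, with repetitions allowed. There are at most $(j+1)^{|\Pi|}$ distinct $j$-sums.

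Each pre-activation is a bias plus at most $d(2+sM(s))$ products of a weight and a feature of the previous layer. The function $f$ returns its argument, $0$ or $1$. By induction, every feature is a $B$-sum, where

$$B=\big(1+d(2+sM(s))\big)^L.$$

For $w\in S$, let $X_w$ be the vector of all features of $w$ at layers $0,\dots,L$ in both runs. It has at most $2d(L+1)$ coordinates. As $U$ ranges over the subsets of $S$, the vector $\sum_{w\in U}X_w$ therefore takes at most

$$F(s)=(sB+1)^{2d(L+1)|\Pi|}$$

values. The function $F$ is a polynomial that does not depend on $k$.

*Every node has few children.* Let $u\in S$, and let $W$ be the set of its children that are neither $z$ nor an ancestor of $z$. Suppose that $2^{|W|}>F(s)$. Then two distinct subsets $U,U'\subseteq W$ satisfy

$$\sum_{w\in U}X_w=\sum_{w\in U'}X_w.\tag{3}$$

After removing their intersection and possibly exchanging them, we may assume that they are disjoint and that $U\ne\emptyset$. Put $j=\min_{w\in U}\mu(w)$. Subtract $j$ from every multiplicity in $U$ and add $j$ to every multiplicity in $U'$. Delete the nodes whose multiplicity has become zero, together with their descendants.

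In both runs, all remaining nodes keep their features. This follows by induction on the layers: the only neighborhood sum with different coefficients is the one at $u$, and by (3) its value is unchanged. The node $z$ remains and still has multiplicity $k$. Since $\mathcal A_{t_0}$ captures $\kappa$, we have found a critical triple with fewer nodes, a contradiction.

Thus every node of $S$ has at most $1+\log_2F(s)$ children. The height is at most $L$, so

$$s\le(2+\log_2F(s))^L.$$

As $F$ is a polynomial, this bounds $s$ by a constant $s_0$. We take $K=M(s_0)$. □

We now construct the formula. Let $T(G,v)$ be the tree of non-backtracking walks of length at most $L$ from $v$, each colored like its endpoint. By induction on $i$, a walk of length at most $L-i$ has the same features at layer $i$ as its endpoint has in $G$. Hence the root of $T(G,v)$ is classified like $v$.

Prune this tree from the leaves upward, keeping at each node at most $K$ child subtrees of each isomorphism type. Every single deletion preserves the classification of the root. To see this, apply Lemma D.1 to the schema that represents the isomorphic subtrees by one subtree, rooted at $z$, and has all other multiplicities equal to $1$. So $\kappa(G,v)$ is determined by the pruned tree.

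To *cap* a multiset at $K$ is to reduce all larger multiplicities to $K$. For a node $v$ with a neighbor $u$, let both $\mathrm{tp}_0(v)$ and $\mathrm{br}_0(u,v)$ be the color of $v$, and define:

- $\mathrm{tp}_{i+1}(v)$ as $\mathrm{tp}_i(v)$ together with the multiset of $\mathrm{tp}_i(w)$ for $w\in\mathcal N(v)$, capped at $K+1$;
- $\mathrm{br}_{i+1}(u,v)$ as the color of $v$ together with the multiset of $\mathrm{br}_i(v,w)$ for $w\in\mathcal N(v)\setminus\{u\}$, capped at $K$.

The definition of $\mathrm{tp}_i$ applies to isolated nodes as well.

We claim that $\mathrm{br}_i(u,v)$ is a function of $\mathrm{tp}_i(u)$ and $\mathrm{tp}_i(v)$. This is clear for $i=0$. For the step, $\mathrm{tp}_{i+1}(v)$ and $\mathrm{tp}_i(u)$ determine the multiset of $\mathrm{tp}_i(w)$ over $\mathcal N(v)\setminus\{u\}$, capped at $K$. Applying the induction hypothesis to its members and capping again gives $\mathrm{br}_{i+1}(u,v)$.

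The pruned tree is described by the color of $v$ and the multiset of $\mathrm{br}_{L-1}(v,w)$ over $\mathcal N(v)$, capped at $K$. It is therefore determined by $\mathrm{tp}_L(v)$. There are finitely many values of $\mathrm{tp}_L$, and by construction each is defined by an $\mathcal{ALCQ}$ formula of depth at most $L$. A disjunction of these formulas defines $\kappa$. □

## E Proof of Theorem 5.1

On graphs of degree at most $\Delta$, every modal operator of $\mathrm{FOC}_2$ can be expressed in $\mathcal{ALCQ}^g$. It suffices to distinguish cases by the truth of its argument at the current node and by the exact number of neighbors satisfying the argument. Proposition 3.1 then gives a tolerant network, and tolerance implies persistence.

Conversely, let $\kappa$ be persistent for a network with $L$ layers. The *$0$-type* of a node is its color. Its *$(i+1)$-type* is its $i$-type together with the multiset of the $i$-types of its neighbors. Let $S$ be the finite set of $L$-types that occur in graphs of degree at most $\Delta$. On these graphs, each is definable in $\mathcal{ALCQ}$. Let $h^G_a$ be the number of nodes of type $a$ in $G$.

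For every $a\in S$, choose a node of type $a$ in some such graph, and let $m_{ab}$ be its number of neighbors of type $b$. Compare the run on any $G$ with the run on the diagram $(m,h^G)$. By induction on $i\le L$, the features at layer $i$ are given in both by the same function of the $i$-type. Lemma 3.2 therefore gives a constant $k$ such that

$$\kappa(G,v)=\kappa(G',v')\quad\text{if $v,v'$ have the same $L$-type and $h^{G'}$ is $k$-close to $h^G$.}\tag{4}$$

It suffices to show that, for some $K$, the value $\kappa(G,v)$ is determined by the $L$-type of $v$ and by $h^G$ capped at $K$. Suppose not. For every $K$, choose $(G_K,v_K)$ and $(G'_K,v'_K)$ that agree on these data but are classified differently. Along a subsequence there is $J\subseteq S$ such that the counts of the types in $J$ tend to infinity in both graphs, while every other count is constant and the same in both.

**A graph whose set of types is $J$.** Subtracting the vectors $h^{G_K}$ for two indices far enough apart gives an integer vector $z$ that is positive on $J$ and zero elsewhere. Take a set $V$ with $z_a$ points labeled $a$, for each $a\in J$. A label specifies an $(L-1)$-type $\alpha$ and a multiset of $(L-1)$-types $\beta$. Give the point one *stub* of kind $(\alpha,\beta)$ for each member of this multiset.

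For the vector $h^G$ of any graph, the kinds $(\alpha,\beta)$ and $(\beta,\alpha)$ are equally frequent, as we see by reversing edges. This condition is linear, so it also holds for $z$. Choose a permutation $\pi$ of the stubs that reverses kinds, and number the stubs by distinct elements of $\mathbb Z_N$, for a large $N$.

Let $Z$ have node set $V\times\{0,1\}\times\mathbb Z_N$, with colors as the labels prescribe. If stub $e$ belongs to $u$ and $\pi(e)$ belongs to $w$, join $(u,0,i)$ to $(w,1,i+e)$ for every $i$. This graph is simple, and each node has one neighbor, with a suitable label, for each of its stubs. Its degree is therefore at most $\Delta$. By induction on $i\le L$, every node has the $i$-type prescribed by its label. Hence $h^Z$ is positive exactly on $J$.

**The contradiction.** Write $G+jZ$ for the disjoint union of $G$ and $j$ copies of $Z$. Choose $K$ so large that every count of a type in $J$, in both graphs, is at least $k|Z|$. By (4), adding copies of $Z$ one at a time changes the classification of neither $v_K$ nor $v'_K$. For large $j$, the vector of $G'_K+jZ$ is $k$-close to that of $G_K+jZ$. By (4) again, $\kappa(G_K,v_K)=\kappa(G'_K,v'_K)$, a contradiction. □

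## F Proof of Theorem 5.2

We extend the lists of neurons from Appendix A. All claims about values refer to sufficiently late layers of an $\eta$-perturbation, where $\eta$ is a sufficiently small constant.

### Part (a)

Let $\psi$ be the $\mathcal{ALCQ}^g$ sentence stating that there are exactly two red nodes, that they are not adjacent, that there is a blue node, and that every blue node has exactly one red and two blue neighbors. A red node $h$ is *good* if, for every blue node, exactly one of that node and its two blue neighbors is adjacent to $h$. Let $\kappa(G,v)$ hold if $G$ satisfies $\psi$ and has a good node. This is a first-order classifier.

Let $N$ be the number of blue nodes and $b(u)$ the number of blue neighbors of $u$. Under $\psi$, the values $b(h)$ of the two red nodes add up to $N$, and double counting shows that a good node has $b(h)=N/3$. Add the neurons

$$p=\sigma(10N-20\,b(u)),\qquad g=\sigma(18N-48\,b(u)).$$

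Since $b(u)\le N$, perturbation changes their pre-activations by $O(\eta N)$. So for $N\ge1$:

- $p=1$ if $b(u)\le2N/5$, and $p=0$ if $b(u)\ge3N/5$;
- $g=1$ if $b(u)=N/3$, and $g=0$ if $b(u)\ge2N/5$.

Treat $p$ and $g$ as predicates. Let $\chi$ state that, for every blue node, exactly one of that node and its blue neighbors has a neighbor satisfying $R\wedge p$. Apply Appendix A to $\psi\wedge\chi\wedge\exists x\,(R(x)\wedge g(x))$. Although $p$ and $g$ may take fractional values, a conjunction with one argument equal to $0$ is still $0$.

If $\psi$ fails, the network rejects. Assume $\psi$. If both red nodes have $b>2N/5$, then neither is good, and the network rejects because $R\wedge g$ is $0$ everywhere. Otherwise one red node $h$ has $b(h)\le2N/5$ and the other has $b\ge3N/5$. Only $h$ can be good, and $R\wedge p$ singles out $h$. Hence the neuron of $\chi$ correctly reports whether $h$ is good. If it is not, the network rejects. If it is, then $g$ is $1$ at $h$ and $0$ at the other red node, and the network accepts.

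To see that $\kappa$ is not in $\mathrm{FOC}_2$, take a blue cycle of length $6n$ and two red nodes. In $G_n$, join every third blue node to the first red node and the others to the second. In $G'_n$, join the blue nodes to the two red nodes alternately. Then $\kappa$ holds in $G_n$ and fails in $G'_n$.

For any node, count the nodes of each color among its neighbors and among the remaining nodes. Capped at $2n$, these counts depend only on the color of the node and are the same in both graphs. By induction on the modal form of $\mathrm{FOC}_2$, the same holds for the truth of each formula with thresholds at most $2n$. So no formula defines $\kappa$. □

### Part (b)

The color of a node specifies a *side*, $1$ or $2$, and whether the node is a *hub* or a *tree node*. For a tree node it also specifies a *phase* in $\mathbb Z_3$ and whether the node is *marked*. This gives fourteen colors.

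A *tower* of height $a$ is a perfect binary tree of height $a$ together with hubs $h_0,\dots,h_a$, where $h_i$ is adjacent exactly to the tree nodes of depth $i$. The phase increases by one from parent to child, and the marked nodes form a path from the root to a leaf. Let $\kappa(G,v)$ hold if $G$ is the disjoint union of a tower on side $1$ and a strictly lower tower on side $2$.

**Undefinability.** For each $q$, equivalence in MSO up to quantifier rank $q$ has finitely many classes and is preserved by disjoint union [11]. So two towers on side $1$, of some heights $a>a'$, are equivalent. Add to both a tower of height $a'$ on side $2$ that contains $v$. The results are equivalent, but $\kappa$ separates them.

**Recognizing towers.** For a tree node of phase $j$, call its neighbors of phase $j-1$ *parents* and those of phase $j+1$ *children*. Let $\psi$ be the $\mathcal{ALCQ}^g$ sentence stating that no edge joins the two sides, and that on each side:

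1. No two hubs are adjacent, every tree node has exactly one hub neighbor, and every hub has exactly one marked neighbor.
2. Adjacent tree nodes have different phases. Exactly one tree node, the *root*, has no parent, and it is marked. Every other tree node has exactly one parent.
3. Every tree node has zero or two children. The neighbors of a hub agree in their phase and in their number of children.
4. The parent of a marked node is marked, and no node has two marked children.

Under $\psi$, let $w(x)$ be the degree of the hub of the tree node $x$. The *ratio* of a non-root tree node $x$ is $w(x)/w(x')$, where $x'$ is its parent. Call $x$ *bad* if its ratio is outside the open interval $(3/2,9/4)$. A pair of towers satisfies $\psi$ and has all ratios equal to $2$.

Conversely, suppose that $\psi$ holds and no node is bad, and consider one side. Since $w$ decreases strictly from child to parent, the tree nodes form a tree. The marked nodes form a path $x_0,\dots,x_a$ from the root, and their hubs $h_0,\dots,h_a$ are all the hubs. Moreover, $\deg h_{i+1}>\frac32\deg h_i$.

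If a node has hub $h_i$ and its parent has hub $h_k$, then $i\le k$ would give a ratio of at most $1$, and $i\ge k+2$ a ratio above $9/4$. Hence $i=k+1$, and the neighbors of $h_i$ are exactly the nodes of depth $i$. For $i<a$ the node $x_i$ has a child, so by condition 3 all nodes of depth $i$ have two children. The side is therefore a tower.

**The network.** Write $[\varphi]$ for a neuron representing $\varphi$, and let $f=\mathrm{ReLU}$. For each $j\in\mathbb Z_3$ add the following neurons, where $\sum_{\mathcal N}$ is the sum over the neighbors:

$$\begin{aligned}
y_j&=f\big(\textstyle\sum_{\mathcal N}[\text{phase }j]-4\,[\text{tree node}]\big),\\
z_j&=f\big(\textstyle\sum_{\mathcal N}y_j\big), & z'_j&=f\big(\textstyle\sum_{\mathcal N}z_{j-1}\big),\\
e_j&=f(z_j-2.1z'_j), & e'_j&=f(1.9z'_j-z_j),\\
\mathit{ok}_j&=f(1-20e_j-20e'_j), & \mathit{err}_j&=f\big([\text{non-root of phase }j]-2\,\mathit{ok}_j\big).
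\end{aligned}$$

Assume $\psi$, and let $\approx$ denote equality up to a factor $1+O(\eta)$ that is uniform over all graphs. Then $y_j\approx\deg h$ at each hub $h$ whose neighbors have phase $j$, and $y_j=0$ elsewhere. Hence $z_j\approx w(x)$ at each tree node $x$ of phase $j$, and $z_j=0$ elsewhere.

At a non-root node $x$ of phase $j$ we thus have $z'_j\approx w(x')\ge1$. If its ratio is $2$, then $e_j=e'_j=0$ and $\mathit{err}_j=0$. If $x$ is bad, then $e_j$ or $e'_j$ is at least $0.1$, so $\mathit{ok}_j=0$ and $\mathit{err}_j\approx1$. At all nodes other than non-root nodes of phase $j$, we have $\mathit{err}_j=0$.

Let $N_i$ be the number of tree nodes on side $i$, which is obtained by a readout. Add

$$\mathit{low}=f(3N_2-2N_1),\qquad \mathit{out}=f\Big([\psi]-2\,\mathit{low}-2\sum_{u\in G}\sum_j\mathit{err}_j(u)\Big),$$

and accept if $\mathit{out}>1/2$.

If $\psi$ fails or some node is bad, then $\mathit{out}=0$. Otherwise $G$ consists of two towers, of heights $a_1$ and $a_2$, all error neurons vanish, and $N_i=2^{a_i+1}-1$. If $a_1>a_2$, then $N_1>2N_2$, so $\mathit{low}=0$ and the network accepts. If $a_1\le a_2$, then $N_1\le N_2$, so $\mathit{low}\ge0.9$ and it rejects. □

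## G Proof of Proposition 5.3

Almost every $\theta$ has algebraically independent coordinates. Fix such a $\theta$. Color $K_{2n,2n}$ with $n$ red and $n$ blue nodes on each side. The formula separates the two colors, and we show that for large $n$ the network does not.

Nodes of the same color have the same features. With $\boldsymbol W_i=\boldsymbol A^{(i)}+2\boldsymbol R^{(i)}$, the pre-activation of $v$ at layer $i$ is

$$\boldsymbol x_v^{(i-1)}\boldsymbol C^{(i)}+n\big(\boldsymbol x^{(i-1)}_{\rm red}+\boldsymbol x^{(i-1)}_{\rm blue}\big)\boldsymbol W_i+\boldsymbol b^{(i)}.$$

At layer $1$, the coefficient of $n$ in each coordinate is a non-zero integer polynomial in $\theta$, and so it does not vanish. Each coordinate therefore tends to $+\infty$ on both colors or to $-\infty$ on both. For $f=\sigma$ and large $n$, the two colors have equal features from layer $1$ on.

For ReLU, $n^{-1}\boldsymbol x^{(1)}_v$ has the same limit $\boldsymbol y_1$ on both colors, and the features outside the support of $\boldsymbol y_1$ are eventually zero. Suppose inductively that the same holds for $n^{-i}\boldsymbol x_v^{(i)}$, with a limit $\boldsymbol y_i$ whose entries are polynomials in $\theta$ with non-negative integer coefficients. If $\boldsymbol y_i=0$, the two colors have equal features from layer $i$ on. Otherwise, as the template has no zeros, every entry of $\boldsymbol y_i\boldsymbol W_{i+1}$ is a non-zero polynomial of this kind, and so it does not vanish. The induction continues with $\boldsymbol y_{i+1}=\mathrm{ReLU}(2\boldsymbol y_i\boldsymbol W_{i+1})$.

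Hence the output feature is eventually equal on the two colors, or tends to infinity on both. In either case they are classified alike for large $n$. □
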